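# Short Convergence Proofs for Riemannian SGD and SVRG Flows on Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling can be treated as minimization of the KL divergence on Wasserstein space. In this setting, Yi and Wang introduced continuous-time versions of stochastic gradient descent (SGD) and stochastic variance reduced gradient (SVRG), and stated a convergence theorem for each. In this paper, we give short direct proofs of both. For the SVRG flow, we bound the distance to the snapshot by the length of the path. This replaces their Lyapunov construction, covers every epoch length that the construction yields, and gives the non-convex and log-Sobolev rates together. For the SGD flow, we bound the noise as a single vector field. This also reduces the bias from first to second order in the learning rate, which is optimal.

## 1 Introduction

The law of the Langevin diffusion is the Wasserstein gradient flow of the KL divergence [9]. Methods of Riemannian optimization therefore have counterparts in sampling, and one expects them to converge at their Euclidean rates.

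Yi and Wang [18] studied this question for SGD and SVRG. With $T$ steps, their Theorem 2 gives the SGD flow the stationarity rate $\mathcal O(T^{-1/2})$, and the rate $\mathcal O(T^{-\alpha})$, $0<\alpha<1$, under a log-Sobolev inequality with constant $\gamma$. Their main result, Theorem 3, gives the SVRG flow with $N$ components the rates $\mathcal O(N^{2/3}/T)$ and $e^{-\gamma\eta T}$, where $\eta\asymp N^{-2/3}$.

Their SVRG proof adds a weighted squared distance to the KL divergence. It introduces a free parameter, solves a differential equation for the weight, evaluates a family of integrals recursively, and reaches an implicit equation for the epoch length. The log-Sobolev case needs a second weight, taken from a separate Euclidean theorem. Their SGD proof splits the noise into several terms and recombines them with the help of a trace inequality.

We show that these steps can be dropped. **Within one SVRG epoch, the squared distance to the snapshot is bounded by the dissipation accumulated in that epoch.** On a short enough epoch, the noise therefore uses up at most half of the dissipation, and both rates follow by integration. For SGD, the noise perturbs the velocity by $\mathcal O(\eta)$, so it costs $\mathcal O(\eta^2)$. The complete proofs are in Appendices A and B. They use only integration by parts, the Cauchy–Schwarz and Young inequalities, and integrating factors.

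The statements in [18] need some care. Its two hypotheses in the log-Sobolev case for SGD are incompatible, so we weaken one of them (Remark 1). It displays two different joint laws for SVRG, and the theorem fails for the one not used in its convergence proof (Remark 2). Finally, its SVRG constants depend on a Hessian bound along the run, a dependence that we make explicit and do not remove (Remark 3).

## 2 Related Work

**Riemannian Optimization.** Discrete Riemannian SGD and SVRG are analyzed in [3, 19], and Euclidean continuous-time models in [13]. The Lyapunov function of [18] is the continuous form of the one in Reddi et al. [15]. In Euclidean space, Allen-Zhu and Hazan [1], Li and Li [12] and Ge et al. [7] instead control the SVRG variance by the progress made within an epoch. These works are the closest to our SVRG proof, and that principle is theirs. They concern discrete iterations on a smooth objective in $\mathbb R^d$ and do not cover the flows below. Bounding a displacement by the integral of the square root of the Fisher information goes back to Otto and Villani [14]. Our contribution is to combine the two ideas so that one estimate proves the theorem of [18], of which we know no other proof.

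**Stochastic Sampling.** Absorbing a velocity error into the Fisher information is a standard step for discrete Langevin algorithms; see Vempala and Wibisono [16] and Balasubramanian et al. [2]. Our SGD proof applies this step, with a variant of an integration by parts from Chewi et al. [5]. For stochastic gradient Langevin dynamics [17], Li and Wang [11] prove a KL error of second order in the step size under different assumptions. The Langevin version [6] of SVRG [8] is analyzed under the log-Sobolev inequality by Kinoshita and Suzuki [10], whose bound has a bias term. Chen, Lu and Xu [4] approximate it by a delay equation.

## 3 Preliminaries

Let $\mu_\xi\propto e^{-V_\xi}$ be probability measures on $\mathbb R^d$, indexed by a random $\xi$. The target is $\mu\propto e^{-V}$ with $V=\mathbb E_\xi V_\xi$. The gradient noise $g_\xi=\nabla V_\xi-\nabla V$ has mean zero. The following holds throughout.

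**Assumption 1.** Every $\nabla V_\xi$ is $L_2$-Lipschitz.

We write $\langle u,v\rangle_\pi=\int\langle u,v\rangle\,d\pi$ and identify measures with their densities. For a curve $\pi_t$, set
$$
f_t=\log\frac{\pi_t}{\mu},\qquad u_t=\nabla f_t,\qquad D_t=D_{KL}(\pi_t\,\|\,\mu),\qquad J_t=\|u_t\|_{\pi_t}^2 .
$$
Here $u_t$ is the Riemannian gradient of the KL divergence, and $J_t$ is the relative Fisher information. The log-Sobolev inequality with constant $\gamma$ is
$$
2\gamma D_{KL}(\pi\,\|\,\mu)\le\|\nabla\log(\pi/\mu)\|_\pi^2\qquad\text{for all }\pi. \tag{1}
$$
It always holds with $\gamma=0$. Since mass is conserved,
$$
D_t'=\int f_t\,\partial_t\pi_t\,dx. \tag{2}
$$

As in [18], the theorems are estimates for a given regular solution. This means that $D_0<\infty$, and that the densities are positive, with enough smoothness and decay to differentiate under the integral and integrate by parts without boundary terms. We do not study the existence of the flows or how well they approximate the discrete algorithms.

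## 4 Riemannian Stochastic Gradient Flow

### 4.1 Formulating Riemannian SGD Flow

Let $\Sigma_{\rm SGD}=\mathbb E_\xi[g_\xi g_\xi^\top]$. The SGD flow with learning rate $\eta>0$ is
$$
\partial_t\pi_t=\nabla\cdot\Big[\pi_t\Big(u_t\pm\frac\eta2w_t\Big)\Big],\qquad w_t=\nabla\cdot\Sigma_{\rm SGD}+\Sigma_{\rm SGD}\nabla\log\pi_t. \tag{3}
$$
The plus sign gives the Fokker–Planck equation of the SDE in [18], while the flow printed there has the minus sign. Our proof covers both.

**Assumption 2.** $\mathbb E_\xi\|g_\xi(x)\|^2\le L_1^2$ for all $x$.

In [18], every $V_\xi$ is assumed $L_1$-Lipschitz. This implies Assumption 2, because a variance is at most the second moment.

### 4.2 Convergence of Riemannian SGD Flow

Let $K=4dL_1^2L_2+(d+1)^2L_2^2$, the constant of [18].

**Theorem 1.** *Let $\pi_t$ follow (3) under Assumptions 1 and 2, with $\eta L_1^2\le1/2$. For every $T>0$,*
$$
\frac1{\eta T}\int_0^{\eta T}J_t\,dt\le\frac{2D_0}{\eta T}+\eta^2L_1^2K. \tag{4}
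$$
*If (1) holds with $\gamma>0$, then*
$$
D_{\eta T}\le e^{-\gamma\eta T}D_0+\frac{\eta^2L_1^2K}{2\gamma}. \tag{5}
$$

The proof is in Appendix A. To recover Theorem 2 of [18], take its parameters $\eta=\sqrt{D_0/(TK)}$ and $T\ge64L_1^4D_0/K$. Then $\eta L_1^2\le1/8$ and $\eta K=D_0/(\eta T)$, so (4) is at most
$$
\frac{17}{8}\,\frac{D_0}{\eta T}\le\frac{4D_0}{\eta T},
$$
which is the bound claimed there. The choice $\eta\asymp T^{-1/3}$ improves the rate to $\mathcal O(T^{-2/3})$.

Under (1), its parameters are $\eta=1/(\gamma T^\alpha)$ and $T\ge(8L_1^2/\gamma)^{1/\alpha}$, with $0<\alpha<1$. Again $\eta L_1^2\le 1/8$, and (5) gives
$$
D_{\eta T}\le e^{-T^{1-\alpha}}D_0+\frac{L_1^2K}{2\gamma^3T^{2\alpha}}=\mathcal O(T^{-2\alpha}). \tag{6}
$$
For all large $T$, this is below the claimed bound $K/(\gamma T^\alpha)$.

The Gaussian example of [18] shows that the order $\eta^2$ cannot be improved.

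**Example 1.** Let $\mu_\xi=\mathcal N(\xi,\mathrm{Id})$, where $\xi$ has mean zero and covariance $C\ne0$. Assumptions 1 and 2 hold, and so does (1) with $\gamma=1$. Starting from $\mathcal N(m,\mathrm{Id})$, the flow (3) with the plus sign is
$$
\pi_t=\mathcal N(e^{-t}m,\ \mathrm{Id}+C_t),\qquad C_t=\tfrac\eta2(1-e^{-2t})C.
$$
Hence
$$
2D_t=e^{-2t}\|m\|^2+\operatorname{tr}C_t-\log\det(\mathrm{Id}+C_t),\qquad
J_t=e^{-2t}\|m\|^2+\operatorname{tr}\big[C_t^2(\mathrm{Id}+C_t)^{-1}\big].
$$
Both limits as $t\to\infty$ are of exact order $\eta^2$ for small $\eta$.

**Remark 1.** In [18], the bound $K/(\gamma T^\alpha)$ is asserted from a threshold on $T$ that does not involve $\pi_0$. That statement is vacuously true, because a Lipschitz potential never satisfies (1) with $\gamma>0$ (Proposition 1, Appendix C). Under Assumption 2 the hypotheses are compatible. The threshold must then depend on $\pi_0$, as $\|m\|\to\infty$ in Example 1 shows.

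## 5 Riemannian Stochastic Variance Reduction Gradient Flow

### 5.1 Formulating Riemannian SVRG Flow

Now let $\xi$ be uniform on $N$ values. Divide $[0,\eta T]$ into $I$ epochs of length $\Delta$, with endpoints $t_i=i\Delta$. Following [18], the computational complexity is $T+IN$: one unit per step and one full gradient per epoch. The noise covariance is
$$
\Sigma_{\rm SVRG}(y,x)=\mathbb E_\xi\big[(g_\xi(x)-g_\xi(y))(g_\xi(x)-g_\xi(y))^\top\big].
$$
Its trace is the variance of $\nabla V_\xi(x)-\nabla V_\xi(y)$, so
$$
\operatorname{tr}\Sigma_{\rm SVRG}(y,x)\le L_2^2\|x-y\|^2. \tag{7}
$$
On $[t_i,t_{i+1}]$, write $\Sigma_t=\Sigma_{\rm SVRG}(x_{t_i},x_t)$. The SVRG flow is the law $\pi_t$ of
$$
dx_t=-u_t(x_t)\,dt+\sqrt\eta\,\Sigma_t^{1/2}dW_t .
$$
We use only the Fokker–Planck equation for the pair $(x_{t_i},x_t)$. For a test function $\varphi(y,x)$, it reads
$$
\frac d{dt}\mathbb E\,\varphi(x_{t_i},x_t)=\mathbb E\Big[-\langle u_t(x_t),\nabla_x\varphi\rangle+\frac\eta2\operatorname{tr}(\Sigma_t\nabla_x^2\varphi)\Big]. \tag{8}
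$$

**Remark 2.** Equation (8) is the weak form of the conditional equation that ends the proof of Proposition 5 in [18]. The noise term has the sign used in the convergence proof there; the displayed flow has the opposite sign, as in (3). That paper also displays an auxiliary SDE in which $-u_t\,dt$ is replaced by $-\nabla V\,dt+\sqrt2\,dW_t'$, with $W'$ an independent Brownian motion. This changes the joint law. The convergence proof in [18] uses (8), and its Theorem 3 is false for the auxiliary SDE (Proposition 2, Appendix C).

The next condition is what [18] means by a "proper" $\pi_0$. There $\lambda_t$ is a polynomial, whose positive part may be used here.

**Assumption 3.** There is a locally bounded measurable $\lambda_t\ge0$ such that
$$
\mathbb E\operatorname{tr}\big(\Sigma_t\nabla^2f_t(x_t)\big)\le\lambda_t\,\mathbb E\operatorname{tr}\Sigma_t .
$$

### 5.2 Convergence of Riemannian SVRG Flow

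Set
$$
\kappa=\eta L_2^2,\qquad \Lambda=\max\Big\{L_2,\ \sup_{t\le\eta T}\lambda_t\Big\},\qquad B=(4L_2^2\Lambda)^{1/3}.
$$

**Theorem 2.** *Let $\pi_t$ follow (8) under Assumptions 1 and 3, and let (1) hold with some $\gamma\ge0$. Suppose that every epoch satisfies*
$$
\kappa\int_0^\Delta\lambda_{t_i+s}\,s\,e^{(\gamma+\kappa)s}\,ds\le1. \tag{9}
$$
*This is the case whenever, with the convention $1/0=\infty$,*
$$
\Delta\le\min\Big\{\frac1{2L_2\sqrt{\Lambda\eta}},\ \frac1\kappa,\ \frac1\gamma\Big\}. \tag{10}
$$
*Then*
$$
\frac1{\eta T}\int_0^{\eta T}J_t\,dt\le\frac{2D_0}{\eta T}\qquad\text{and}\qquad D_{\eta T}\le e^{-\gamma\eta T}D_0. \tag{11}
$$
*With $\eta=1/(BN^{2/3})$ and suitable epochs, reaching $\inf_{t\le\eta T}J_t\le\epsilon$ has complexity at most*
$$
N+4BD_0N^{2/3}/\epsilon .
$$
*If $\gamma>0$ and $\epsilon<D_0$, reaching $D_{\eta T}\le\epsilon$ has complexity at most*
$$
N+\big(N+2B\gamma^{-1}N^{2/3}\big)\log(D_0/\epsilon).
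$$

The proof is in Appendix B. These are the four conclusions of Theorem 3 in [18], with the same constants in (11). The additive $N$ is the first full gradient, which [18] omits by not rounding up the number of epochs.

**Remark 3.** Condition (9) covers every epoch length produced by the construction in [18]. The Lyapunov weight there solves
$$
c'+(\sqrt\eta+\kappa+2\gamma)c+\kappa\lambda_t=0,\qquad c_{t_i}=\sqrt\eta,\qquad c_{t_{i+1}}=0,
$$
with $\gamma=0$ in the non-convex case. (It is printed with $L_2$ where (7) gives $L_2^2$.) This forces
$$
\kappa\int_0^\Delta\lambda_{t_i+s}\,e^{(\sqrt\eta+\kappa+2\gamma)s}\,ds=\sqrt\eta,
$$
which implies (9) because $\sqrt\eta\,s\le e^{\sqrt\eta s}$.

The same identity gives $\int_{t_i}^{t_{i+1}}\lambda_t\,dt\le1/(L_2^2\sqrt\eta)$. Thus the epoch length in [18], and with it the constants in its complexity bounds, also depends on the size of $\lambda_t$ during the run. In Theorem 2 this dependence is the factor $\Lambda^{1/3}$ in $B$. It is uniform in the horizon for bounded $\lambda_t$, and is $\mathcal O((1+\eta T)^{p/3})$ for a polynomial of degree $p$. Neither argument gives horizon-independent constants for unbounded $\lambda_t$.

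## 6 Conclusion

The convergence of both stochastic flows follows from differentiating the KL divergence and absorbing the noise into the Fisher information. For SGD this is done at each time, and leaves a bias of the optimal order $\eta^2$. For SVRG it is done over each epoch, and leaves no bias. We leave open whether Assumption 3 can be removed.

## A Proofs in Section 4

**Proof of Theorem 1.** Assumption 2 gives $\|\Sigma_{\rm SGD}\|_{\rm op}\le L_1^2$. Since $\mathbb E_\xi g_\xi=0$, the product rule gives, almost everywhere,
$$
\nabla\cdot\Sigma_{\rm SGD}=\mathbb E_\xi\big[(\nabla^2V_\xi)g_\xi+(\operatorname{tr}\nabla^2V_\xi)g_\xi\big],
\qquad\text{so}\qquad\|\nabla\cdot\Sigma_{\rm SGD}\|\le(d+1)L_1L_2 .
$$
Expand $J_t=\|\nabla\log\pi_t+\nabla V\|_{\pi_t}^2$ and integrate the cross term by parts:
$$
\|\nabla\log\pi_t\|_{\pi_t}^2\le J_t+2\int\operatorname{tr}\nabla^2V\,d\pi_t\le J_t+2dL_2 .
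$$
Therefore
$$
\|w_t\|_{\pi_t}^2\le2(d+1)^2L_1^2L_2^2+2L_1^4(J_t+2dL_2)\le2L_1^2K+2L_1^4J_t .
$$
By (2), (3), Young's inequality and $\eta L_1^2\le1/2$,
$$
D_t'=-J_t\mp\frac\eta2\langle u_t,w_t\rangle_{\pi_t}
\le-\frac34J_t+\frac{\eta^2}4\|w_t\|_{\pi_t}^2
\le-\frac12J_t+\frac12\eta^2L_1^2K .
$$
Integrating and using $D_{\eta T}\ge0$ gives (4). Under (1), the same inequality yields $(e^{\gamma t}D_t)'\le\frac12e^{\gamma t}\eta^2L_1^2K$, which integrates to (5). ∎

## B Proofs in Section 5

**Proof of Theorem 2.** Fix an epoch, and put
$$
s=t-t_i,\qquad G_t=\mathbb E\|x_t-x_{t_i}\|^2,\qquad A=\int_{t_i}^{t_{i+1}}J_t\,dt .
$$
Apply (8) to $f_t(x)$, with $t$ frozen as in (2), and to $\|x-y\|^2$. Assumption 3, (7) and Cauchy–Schwarz give
$$
D_t'\le-J_t+\frac\kappa2\lambda_tG_t,\qquad G_t'\le2\sqrt{G_tJ_t}+\kappa G_t. \tag{12}
$$
The second inequality implies $\frac d{dt}\sqrt{e^{-\kappa s}G_t+\delta}\le\sqrt{J_t}$ for every $\delta>0$. Integrate from $G_{t_i}=0$ and let $\delta\to0$:
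$$
G_t\le e^{\kappa s}\Big(\int_{t_i}^t\sqrt{J_r}\,dr\Big)^2\le s\,e^{\kappa s}A .
$$
By (9), it follows that
$$
\frac\kappa2\int_{t_i}^{t_{i+1}}e^{\gamma s}\lambda_tG_t\,dt\le\frac A2. \tag{13}
$$

*Convergence rates.* Integrate the first inequality in (12). By (13) and $e^{\gamma s}\ge1$, we get $D_{t_{i+1}}\le D_{t_i}-A/2$. Summing over the epochs proves the first bound in (11).

Next, (1) gives $\gamma D_t\le J_t/2$, so
$$
(e^{\gamma s}D_t)'\le-\frac12J_t+\frac\kappa2e^{\gamma s}\lambda_tG_t .
$$
By (13), the right side has nonpositive integral over the epoch. Thus $D_{t_{i+1}}\le e^{-\gamma\Delta}D_{t_i}$, and iterating proves the second bound.

*Parameters.* Under (10), the left side of (9) is at most $\frac12\kappa\Lambda\Delta^2e^{(\gamma+\kappa)\Delta}\le e^2/8<1$.

Given a horizon $\tau=\eta T$, take
$$
\eta=\frac1{BN^{2/3}},\qquad I=\Big\lceil\frac\tau{N\eta}+\gamma\tau\Big\rceil,\qquad\Delta=\frac\tau I\le\min\Big\{N\eta,\frac1\gamma\Big\}.
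$$
Then $4\kappa\Lambda\Delta^2\le B^3\eta^3N^2=1$. Also $\kappa\Delta\le L_2^2\eta^2N\le1$, because $B\ge L_2$. So (10) holds, and the complexity is
$$
T+IN\le N+(2BN^{2/3}+\gamma N)\tau .
$$
For the first complexity bound, use $\gamma=0$ and $\tau=2D_0/\epsilon$. For the second, use $\tau=\gamma^{-1}\log(D_0/\epsilon)$. ∎

## C More on the Hypotheses

This appendix justifies Remarks 1 and 2. The proofs above do not use it.

**Proposition 1.** *If $V$ is Lipschitz on $\mathbb R^d$, then (1) fails for every $\gamma>0$.*

**Proof.** Let $\|\nabla V\|\le L_1$ and $\pi=\mathcal N(m,\mathrm{Id})$. The right side of (1) is at most $(\sqrt d+L_1)^2$ for every $m$. If $U$ is the unit ball around $m$, then
$$
D_{KL}(\pi\,\|\,\mu)\ge\pi(U)\log\frac1{\mu(U)}-\log2 .
$$
As $\|m\|\to\infty$, $\pi(U)$ is constant and $\mu(U)\to0$. Hence the left side of (1) is unbounded. ∎

**Proposition 2.** *Let $d=1$, $V_\xi(x)=(1\pm\frac12)x^2/2$ with equally likely signs, and $\pi_0=\mu=\mathcal N(0,1)$. For $0<\eta,\Delta\le1$, run the auxiliary SDE of Remark 2 for one epoch. Then Assumption 3 holds with an absolute constant $\lambda$, but both inequalities in (11) fail.*

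**Proof.** With $z_t=x_t-x_0$, we have $\Sigma_t=z_t^2/4$. In law, the SDE is
$$
dx_t=-x_t\,dt+\tfrac{\sqrt\eta}2z_t\,dW_t+\sqrt2\,dW_t' .
$$
Fix $t\in(0,\Delta]$, and set
$$
\Phi_r=\exp\Big(-(1+\tfrac\eta8)(t-r)+\tfrac{\sqrt\eta}2(W_t-W_r)\Big),\qquad a=\int_0^t\Phi_r\,dr,\qquad b=\int_0^t\Phi_r^2\,dr\ge a^2 .
$$
Variation of constants gives $z_t=-ax_0+\sqrt2\int_0^t\Phi_r\,dW_r'$. Given $W$, the variables $z_t$ and $x_t$ are therefore centered Gaussians. Their variances are $a^2+2b$ and
$$
S=(1-a)^2+2b\ge(1-a)^2+2a^2\ge2/3 .
$$
The second and fourth moments of $\Phi_r$ lie between absolute positive constants. Hence, for absolute $c_1,c_2>0$,
$$
\mathbb Ez_t^2\ge2\,\mathbb Eb\ge c_1t,\qquad\mathbb Ez_t^4\le27\,\mathbb Eb^2\le c_2t^2 .
$$
Since $\pi_t$ is a mixture of the laws $\mathcal N(0,S)$,
$$
f_t''(x_t)\le1+\frac{\pi_t''(x_t)}{\pi_t(x_t)}\le1+\mathbb E\big[x_t^2/S^2\,\big|\,x_t\big].
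$$
The right side has $L^2$ norm at most $1+(3\,\mathbb ES^{-2})^{1/2}<4$. By Cauchy–Schwarz,
$$
\mathbb E[z_t^2f_t''(x_t)]\le4\sqrt{c_2}\,t\le\frac{4\sqrt{c_2}}{c_1}\,\mathbb Ez_t^2,
$$
which is Assumption 3.

Finally, Itô's formula gives
$$
\frac d{dt}\mathbb Ex_t^2=-2(\mathbb Ex_t^2-1)+\frac\eta4\mathbb Ez_t^2,
$$
so $\mathbb Ex_t^2>1$ for $t>0$. Thus $\pi_t\ne\mu$, and $J_t$ and $D_t$ are positive, whereas $D_0=0$. ∎
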